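# A Direct Proof of Local Imputation Control under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-focused learner with semi-bandit feedback has to impute the costs it does not observe. The main theorem of Dhakal, Lachner, Mandi, Foschini and Flath (NeurIPS 2026) bounds the cumulative imputation error on uncertain arms that compete with the selected ones. Their proof converts errors to variances, truncates the variances, invokes the elliptical potential lemma for each arm, and recombines the arms by Jensen's inequality. We give a self-contained proof with no variance stage. One scalar inequality charges each error to the growth of a single log-determinant, and one application of the arithmetic–geometric mean inequality finishes the argument. Under the same hypotheses, the constant falls from 8 to 5. The factor in front of the logarithm also becomes linear, rather than quadratic, in the feature norm.

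## 1 Introduction

A buyer orders from a few suppliers each week and learns the delivery costs of those suppliers only. To train a cost model on the quality of its purchasing decisions, the buyer also needs costs for the suppliers it passed over, so it fills these in with its own predictions. Errors are most worrying for a supplier that looks competitive and about which little is known. Such a supplier may go unobserved for many weeks, so its errors could accumulate.

Dhakal et al. [3, Theorem 1] show that optimistic selection limits this accumulation. If an uncertain, competitive arm is left out, then the arm chosen in its place must also be uncertain. The learner therefore gains information in every round in which such an error is possible. Their result, *local imputation control*, makes this quantitative.

Their proof measures progress by the total posterior variance of the selected arms, and then bounds that total by log-determinants. We observe that the intermediate quantity is unnecessary. Our contributions are:

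(1) We prove the theorem in two short steps, using no bandit lemma. (2) The same proof gives a smaller coefficient, and an example shows that the passage through variances causes a real loss. (3) In an appendix that the main proof does not use, we extend the argument to exchanges of several arms and remove the horizon from the logarithm.

## 2 Related Work and Positioning

**Local imputation control.** The only earlier proof we know is that of [3], given in its Lemmas 3 and 6 and Theorem 4. The statement, the notion of a contested arm, the swap comparison, and the charging of missing arms to selected arms are all due to that paper. We keep these and replace the rest of the argument (Table 1).

Table 1: The two proofs, in the notation of Section 3.

| Task | Dhakal et al. [3] | This paper |
|---|---|---|
| Compare a missing arm with a selected arm | One swap | The same swap |
| Pass from a width to a logarithm | $x\le x^2/\varepsilon$, then $u\le\alpha\min\{1,u\}$, then $\min\{1,u\}\le2\log(1+u)$ inside [1, Lemma 11] | $u/(1+u)\le\log(1+u)$ |
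| Sum over rounds | Variance budget and elliptical potential lemma | Rank-one determinant identity |
| Bound the determinants | Per-arm observation counts, AM–GM for each arm, then Jensen | AM–GM once |
| Resulting coefficient | $8\alpha/\varepsilon$ | $\min\{5\alpha/\varepsilon,\ R+4/\varepsilon\}$ |

**Determinant potentials.** Comparing the growth of a determinant with that of a trace is classical in linear bandits [1, 6]. Placing per-arm models in one block-diagonal matrix is also standard. So is avoiding truncation by comparing $u$ directly with $\log(1+u)$; see Oh and Lee [7, Lemma 5] for a recent use on sums of variances. We make that comparison at the width of the *missing* arm, before any summation. Zhu et al. [8] separate the prior scale additively from the long-run term in sums of selected widths. They use a second potential and a case distinction, neither of which is needed here.

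**Exchanges and thresholds.** Exchange arguments for optimistic combinatorial algorithms appear in the work of Kveton et al. [5] on matroid bandits. Appendix A.2 borrows the device of retaining only high-width observations from the elliptical potential count lemma [4; 6, Exercise 19.3]. Cai et al. [2] obtain related bounds for lenient regret.

## 3 Problem Setup and Contested Arms

**Selection and feedback.** We work in the setting of [3, Section 5]. There are $n$ arms and a nonempty feasible set $\mathcal W\subseteq\{0,1\}^n$ whose members select at most $k$ arms. In round $t\le T$, the learner has a feature vector $h_t\in\mathbb R^q$ with $\|h_t\|\le L$. It selects a set $S_t$ of arms and observes their costs $c_{t,i}$. For a prior precision $\lambda>0$, arm $i$ has precision matrix, prediction and width

$$
A_{t,i}=\lambda I_q+\sum_{s<t:\,i\in S_s}h_sh_s^\top,\qquad
\hat c_{t,i}=h_t^\top A_{t,i}^{-1}\sum_{s<t:\,i\in S_s}c_{s,i}h_s,\qquad
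\sigma_{t,i}=\sqrt{h_t^\top A_{t,i}^{-1}h_t}.
$$

The UCB rule with scale $\beta>0$ takes $S_t=\operatorname{supp}(w_t)$, where

$$
w_t\in\operatorname*{argmin}_{w\in\mathcal W}\ \sum_i w_i(\hat c_{t,i}-\beta\sigma_{t,i}). \tag{1}
$$

Ties may be broken arbitrarily. We abbreviate

$$
R=\frac{L}{\sqrt\lambda},\qquad \alpha=\max\{1,R^2\},\qquad \Lambda=\log\Big(1+\frac{kTL^2}{nq\lambda}\Big).
$$

Since $A_{t,i}\succeq\lambda I_q$, every width is at most $R$.

**Imputation.** Posterior-mean completion forms a vector $\bar c_t$ from the observed costs and the predictions $\hat c_{t,j}$ for $j\notin S_t$. Errors are measured against the conditional mean costs $\tilde c_t$. The theorem concerns any run on which the confidence bounds hold, that is,

$$
|\hat c_{t,i}-\tilde c_{t,i}|\le\beta_T\,\sigma_{t,i}\qquad\text{for all } t\le T,\ i\le n. \tag{2}
$$

This is also a hypothesis of [3, Theorem 1]. No relation between $\beta$ and $\beta_T$ is required.

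**Contested arms.** Fix a threshold $\varepsilon>0$ and tolerances $\tau_t\ge0$, and let $e_i$ be the $i$th coordinate vector. An arm $j\notin S_t$ is *contested* if some $r\in S_t$ satisfies

$$
w_t-e_r+e_j\in\mathcal W\qquad\text{and}\qquad \hat c_{t,j}-\hat c_{t,r}\le\tau_t .
$$

Choose one such arm $r_t(j)$ and call it the *partner* of $j$. Let $\kappa$ be the largest number of contested arms that share a partner in one round, with $\kappa=0$ if no arm is ever contested.

Let $H_t$ be any set of contested arms with $\sigma_{t,j}\ge\varepsilon$. In [3], $H_t$ consists of those such arms on which the optimal decisions for $\bar c_t$ and $2p_t-\bar c_t$ differ, where $p_t$ is a reference prediction. That choice is a special case.

## 4 Local Imputation Control

**From imputation error to determinant growth.** Observing arm $r$ raises the log-determinant of its precision matrix by $\log(1+\sigma_{t,r}^2)$. We show that this increase is at least a fixed multiple of the width of any arm in $H_t$ whose partner is $r$. The trace limits the total increase.

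**Theorem 1 (Local imputation control).** *Let $\beta>0$, $\varepsilon>0$ and $0\le\tau_t\le\beta\varepsilon/2$ for all $t$. Put $C=\min\{5\alpha/\varepsilon,\ R+4/\varepsilon\}$. On every run satisfying (2),*

$$
\frac1n\sum_{t=1}^T\sum_{j\in H_t}|\hat c_{t,j}-\tilde c_{t,j}|
\ \le\ C\beta_T\kappa q\Lambda
\ \le\ \frac{5\alpha\beta_T\kappa q}{\varepsilon}\log\Big(1+\frac{kTL^2}{nq\lambda}\Big).
$$

Theorem 1 of [3] is the outer inequality with 8 in place of 5.

*Proof.* **One missing arm.** Let $j\in H_t$ have partner $r$ and width $x=\sigma_{t,j}\in[\varepsilon,R]$. Swapping $r$ for $j$ cannot lower the objective in (1), so

$$
\beta(x-\sigma_{t,r})\le\hat c_{t,j}-\hat c_{t,r}\le\beta\varepsilon/2\le\beta x/2 .
$$

Hence $\sigma_{t,r}\ge x/2$. Applying $\log(1+u)\ge u/(1+u)$ at $u=x^2/4$ gives

$$
\log(1+\sigma_{t,r}^2)\ \ge\ \log\Big(1+\frac{x^2}{4}\Big)\ \ge\ \frac{x}{x+4/x}\ \ge\ \frac{x}{C}. \tag{3}
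$$

The last step holds because $x+4/x=(x^2+4)/x$ is at most both $R+4/\varepsilon$ and $5\alpha/\varepsilon$.

**All rounds.** Let $M_t=\lambda^{-1}\operatorname{diag}(A_{t,1},\dots,A_{t,n})$, so that $M_1=I_{nq}$. Observing arm $r$ in round $t$ adds $h_th_t^\top/\lambda$ to block $r$. This raises the trace by at most $R^2$. With $v=A_{t,r}^{-1/2}h_t$, it multiplies the determinant by $\det(I_q+vv^\top)=1+\|v\|^2=1+\sigma_{t,r}^2$. There are at most $kT$ observations, and each selected arm is the partner of at most $\kappa$ arms in a round. Summing (3) and applying AM–GM to the $nq$ eigenvalues of $M_{T+1}$ therefore gives

$$
\begin{aligned}
\sum_{t=1}^T\sum_{j\in H_t}\sigma_{t,j}
&\le C\kappa\sum_{t=1}^T\sum_{r\in S_t}\log(1+\sigma_{t,r}^2)
= C\kappa\log\det M_{T+1}\\
&\le C\kappa\,nq\log\frac{\operatorname{tr}M_{T+1}}{nq}
\le C\kappa\,nq\log\Big(1+\frac{kTR^2}{nq}\Big).
\end{aligned} \tag{4}
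$$

Multiply by $\beta_T/n$ and use (2). $\square$

**What the variance stage loses.** The proof in [3] first bounds the normalized error by $4\beta_T\kappa V_T/(n\varepsilon)$, where $V_T=\sum_t\sum_{r\in S_t}\sigma_{t,r}^2$. Inserting a better estimate of $V_T$ there cannot yield the first inequality of Theorem 1.

To see this, take $n=2$, $\mathcal W=\{e_1,e_2\}$, $q=T=1$, $h_1=L$, $\tau_1=0$ and $\varepsilon=1\le R$. Both predictions are zero and both widths equal $R$. Give both arms mean cost $\beta_TR$, so that (2) holds, and let $H_1$ contain the missing arm. Then $\kappa=1$, $V_T=R^2$, and the three quantities are

$$
\underbrace{\tfrac12\beta_TR}_{\text{normalized error}},\qquad
\underbrace{\beta_T(R+4)\log(1+R^2/2)}_{\text{Theorem 1}},\qquad
\underbrace{2\beta_TR^2}_{4\beta_T\kappa V_T/(n\varepsilon)} .
$$

As $R$ grows, Theorem 1 is tight here up to a logarithmic factor. The variance bound is too large by a factor of order $R$, even with $V_T$ known exactly. The separate estimate [3, Eq. (8)] avoids this loss, but it depends on the realized count $\sum_t|H_t|$.

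## 5 Conclusion

Local imputation control follows from one swap, one inequality for the logarithm, and one comparison of a determinant with a trace. The variance budget, its truncation, the per-arm counts and Jensen's inequality can all be dropped, and the bound improves as a result.

**Limitations.** (i) Method: The original proof is already elementary, and ours rests on the same determinant identity that underlies the elliptical potential lemma. The simplification removes intermediate estimates and introduces no new potential. (ii) Scope: Inequality (4) holds for arbitrary bounded features, but turning widths into errors requires (2), which [3] establishes for a fixed realizable feature map. We do not address the other terms in that paper's training-loss bound.

**Future work.** Since (4) allows the representation to change between rounds, a confidence bound of the form (2) for learned features would immediately give imputation control for the full online learner.

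## References

[1] Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, volume 24, 2011.

[2] Xu Cai, Selwyn Gomes, and Jonathan Scarlett. Lenient regret and good-action identification in Gaussian process bandits. arXiv:2102.05793, 2021.

[3] Aabhash Dhakal, Tim Lachner, Jayanta Mandi, Marco Foschini, and Christoph M. Flath. Online decision-focused learning under semi-bandit feedback. In *Advances in Neural Information Processing Systems*, 2026.

[4] Yeoneung Kim, Insoon Yang, and Kwang-Sung Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. arXiv:2111.03289, 2021.

[5] Branislav Kveton, Zheng Wen, Azin Ashkan, Hoda Eydgahi, and Brian Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In *Uncertainty in Artificial Intelligence*, 2014.

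[6] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[7] Min-hwan Oh and Harin Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.

[8] Yifan Zhu, John C. Duchi, and Benjamin Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A Extensions

Each extension changes one of the two steps in the proof of Theorem 1. We keep the conditions on $\beta$, $\varepsilon$ and $\tau_t$, and assume (2).

### A.1 Exchanges of several arms

Following [3, Appendix B.4], fix $m\ge1$ and consider exchanges that remove $P\subseteq S_t$ and add $J\subseteq[n]\setminus S_t$, with $1\le|P|,|J|\le m$. An exchange *qualifies* if the resulting action is feasible and $\sum_{i\in J}\hat c_{t,i}-\sum_{r\in P}\hat c_{t,r}\le\tau_t$.

For each arm $j$ added by some qualifying exchange, fix one such exchange and call its removed arms the partners of $j$. Let $\kappa_m$ be the largest number of arms that share a partner in one round. Let $H_t^{(m)}$ be any set of these arms $j$ with $\sigma_{t,j}\ge\varepsilon$.

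**Proposition 2 (Bounded exchanges).** *With $C_m=\min\{(4m+1)\alpha/\varepsilon,\ R+4m/\varepsilon\}$,*

$$
\frac1n\sum_{t=1}^T\sum_{j\in H_t^{(m)}}|\hat c_{t,j}-\tilde c_{t,j}|\le C_m\beta_T\kappa_m q\Lambda .
$$

*Proof.* Let $j\in H_t^{(m)}$ have width $x$ and exchange $(P,J)$. Optimality in (1) gives

$$
\sum_{r\in P}\sigma_{t,r}\ge\sum_{i\in J}\sigma_{t,i}-\frac{\tau_t}{\beta}\ge \frac x2 .
$$

By Cauchy–Schwarz, $\sum_{r\in P}\sigma_{t,r}^2\ge x^2/(4m)$. Since $\prod_r(1+u_r)\ge1+\sum_ru_r$ for nonnegative $u_r$,

$$
\sum_{r\in P}\log(1+\sigma_{t,r}^2)\ge\log\Big(1+\frac{x^2}{4m}\Big)\ge\frac{x}{x+4m/x}\ge\frac{x}{C_m}.
$$

Summing over $j$ counts each selected arm at most $\kappa_m$ times per round. Thus (4) holds for $H_t^{(m)}$ with $C_m\kappa_m$ in place of $C\kappa$, and (2) completes the proof. $\square$

The corresponding coefficient in [3] is $8m\alpha/\varepsilon$.

### A.2 Removing the horizon from the logarithm

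Only observations of partners are charged in (3), so the others can be left out of the determinant, as in the count lemma [4, 6].

**Proposition 3 (Horizon-free logarithm).** *Let $\ell=\log(1+\varepsilon^2/4)$. Theorem 1 remains true with $\Lambda$ replaced by $\log(1+R^4/\ell^2)$.*

*Proof.* Define

$$
E=\{(t,r_t(j)):t\le T,\ j\in H_t\},\qquad
G=\sum_{(t,r)\in E}\log(1+\sigma_{t,r}^2),\qquad
y=\frac{|E|R^2}{nq}.
$$

Summing (3) gives $\sum_t\sum_{j\in H_t}\sigma_{t,j}\le C\kappa G$. The first inequality in (3) also shows that every term of $G$ is at least $\ell$.

Put $B_{t,i}=\lambda I_q+\sum_{s<t:\,(s,i)\in E}h_sh_s^\top$. Then $B_{t,i}\preceq A_{t,i}$, so $\sigma_{t,i}^2\le h_t^\top B_{t,i}^{-1}h_t$. The matrices $B_{t,i}$ receive $|E|$ updates in total, and the determinant and trace computation in (4) applied to them gives

$$
|E|\,\ell\le G\le nq\log(1+y)\le nq\sqrt y .
$$

The last step uses $\log(1+z^2)\le z$ for $z\ge0$, which holds because the left side vanishes at zero and has derivative at most one. Multiplying by $R^2/(nq)$ gives $y\ell\le R^2\sqrt y$, so $y\le R^4/\ell^2$. Hence $G\le nq\log(1+R^4/\ell^2)$, and (2) completes the proof. $\square$

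Since $\kappa\le n$, for fixed $\varepsilon$ and problem parameters the local imputation error is $O(\beta_T)$, compared with $O(\beta_T\log T)$ in [3].
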